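# Optimal Recovery of Low-Rank Inverse Approximations and Eigenspaces under Arbitrary Unbiased Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best rank-$p$ approximation $A_p^{-1}$ of the inverse of a symmetric matrix $A$ is usually estimated by inverting and truncating a noisy matrix $A+E$. Once $\|E\|$ exceeds the least singular value or the eigengap, this procedure can converge to the wrong subspace. We show that $A_p^{-1}$ and its range can be recovered far beyond that point. Suppose the noisy matrix is an average of logarithmically many independent unbiased observations, whose entries may be heavy-tailed and arbitrarily dependent. We give a polynomial-time estimator whose error is the first-order perturbation term plus a smaller remainder. The only condition on the size of the noise involves its second moments, and it allows $\|E\|$ to exceed the gap by a factor of nearly $\sqrt n$. The estimator knows neither the law of the noise nor the position of the gap. It finds the gap by counting eigenvalues with coarsely discretized contour integrals. For sub-Gaussian noise we also bound the spectral-norm error. Under Gaussian Wigner noise, for every positive definite $A$, this bound is locally minimax up to an absolute constant, and the admissible noise level is optimal up to logarithms.

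## 1 Introduction

Many algorithms in optimization, statistics and scientific computing replace the inverse of a symmetric matrix $A\in\mathbb R^{n\times n}$ by its best rank-$p$ approximation $A_p^{-1}$. This matrix keeps the $p$ eigenvalues of $A$ that are closest to zero. The available input is often $\tilde A=A+E$, where $E$ comes from subsampling, sketching, random rounding or a privacy mechanism.

Tran and Vishnoi [17] analyzed the *plug-in* estimator $(\tilde A^{-1})_p$. For positive definite (PD) $A$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and gap $\delta=\lambda_{n-p}-\lambda_{n-p+1}$, they proved
$$
\|(\tilde A^{-1})_p-A_p^{-1}\|\le \frac{4\|E\|}{\lambda_n^2}+\frac{5\|E\|}{\lambda_{n-p}\delta}
\qquad\text{if}\qquad 4\|E\|\le\min\{\lambda_n,\delta\}. \tag{1}
$$
For Wigner noise with entries of size $\Delta$, this requires $\Delta\lesssim\min\{\lambda_n,\delta\}/\sqrt n$. They list structured noise and adaptive gap estimation among the open directions. Their work leads to a question about the problem itself: *how much noise can the recovery of $A_p^{-1}$ tolerate, and what error is attainable?*

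The plug-in estimator does not answer this question, because it is biased. The Neumann series of $\tilde A^{-1}$ contains the term $A^{-1}EA^{-1}EA^{-1}$, whose mean can be far larger than its fluctuations. For anisotropic noise this mean rotates the eigenvectors, so adjusting the eigenvalues does not repair it (Appendix A).

**Our contributions.** Let $x_*$ be the midpoint of the gap and put $H=A^{-2}+(|A|-x_*)^{-2}$. We show that recovery is possible as soon as $\|\mathbb E[EHE]\|$ is polylogarithmically small.

1. For every symmetric $A$ with a gap, and arbitrary unbiased noise satisfying this condition, we estimate $A_p^{-1}$ and the projector onto its range with first-order Frobenius error and leading constant one (Theorem 2.1).
2. For sub-Gaussian noise, the spectral-norm error is
$$
O\!\left(\frac{\Delta\|A^{-1}\|_F}{\sigma_n}+\frac{\Delta\|(|A|-x_*)^{-1}\|_F}{\sigma_{n-p}}\right),
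$$
where the $\sigma_i$ are the singular values of $A$ (Theorem 2.2).
3. Under Gaussian Wigner noise, no estimator improves this rate in a neighborhood of any PD matrix (Theorem 2.3).

The main difficulty is that the gap need not be visible in $\tilde A$, while a contour that misses the gap passes through points where the resolvent cannot be estimated. Our main technical result (Lemma 3.2) resolves this. It shows that a contour integral with few nodes counts eigenvalues with an error proportional to the number of eigenvalues near the contour, rather than to $n$. This is enough to find the gap by bisection.

**Related work.** Perturbation bounds that use the randomness of $E$ are known for low-rank signals [15] and covariance operators [10]. Like (1), they concern the plug-in estimator. Liu, Wang and Wang [13] quantify its eigenspace bias under heterogeneous noise. Chen, Cheng and Fan [4] reduce bias by exploiting asymmetry, for low-rank signals and independent noise entries. For inverses, there are corrections by operator shifting [7], by rescaling suitable sketches [5], and by asymptotically optimal shrinkage under Wigner noise [14].

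General methods for debiasing smooth functionals include Taylor expansion around a pilot estimate [3, 11] and the iterated bootstrap [16]. The former needs an accurate pilot, which $\tilde A$ is not in our regime. Evaluating a Neumann series on independent samples [1, 16] needs a number of terms that grows with the condition number.

Several of our ingredients have precedents. We use U-statistics [8], leave-one-out equations in the spirit of [2], a subset-indexed matrix resembling the Kikuchi matrices of [20], and rational filters for counting eigenvalues [6]. Lemma 3.3 is a stochastic counterpart of the contour bootstrapping lemma of [17].

## 2 Theoretical results

**Setup.** Let $A$ be real, symmetric and invertible, with eigenpairs $(\lambda_a,u_a)$ and singular values $\sigma_1\ge\dots\ge\sigma_n$. Fix $1\le p<n$ and suppose $\delta:=\sigma_{n-p}-\sigma_{n-p+1}>0$. The *gap* is the interval $(\sigma_{n-p+1},\sigma_{n-p})$, and $x_*$ is its midpoint. An index $a$ is *inner* if $|\lambda_a|<x_*$ and *outer* otherwise. Let $P$ be the projector onto the inner eigenvectors, so that $A_p^{-1}=A^{-1}P$. The letters $c,C$ denote positive absolute constants.

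We are given $p$, an accuracy $0<\varepsilon\le c$, and a crude scale $R$ with $\sigma_{n-p}\le R\le\delta/\varepsilon$. Put
$$
\ell=\log(n/\varepsilon),\qquad s=\lceil30\ell\rceil,\qquad k=2s+1 .
$$
We observe $\tilde A_j=A+E_j$ for $1\le j\le k$. The $E_j$ are independent real symmetric random matrices with mean zero and finite second moments. The average of the observations is $\tilde A=A+E$. Define
$$
H=A^{-2}+(|A|-x_*)^{-2},\qquad \nu=\max_j\|\mathbb E[E_jHE_j]\|,\qquad v=\nu/k .
$$
If the $E_j$ are identically distributed, then $v=\|\mathbb E[EHE]\|$.

**Goal and classical baseline.** Let $\mathcal D$ and $\mathcal D_P$ be the derivatives at $A$ of the maps $A\mapsto A_p^{-1}$ and $A\mapsto P$. In the eigenbasis, for $a$ inner and $b$ outer,
$$
\mathcal D(X)_{ab}=\frac{X_{ab}}{\lambda_a(\lambda_a-\lambda_b)},\qquad \mathcal D_P(X)_{ab}=\frac{X_{ab}}{\lambda_a-\lambda_b}.
$$
For $a,b$ both inner, $\mathcal D(X)_{ab}=-X_{ab}/(\lambda_a\lambda_b)$. Both matrices are symmetric, and their remaining entries vanish. Comparing entries with those of $H^{1/2}EA_p^{-1}$ and $H^{1/2}EP$ gives
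$$
\mathbb E\|\mathcal D(E)\|_F^2\le2v\|A_p^{-1}\|_F^2,\qquad \mathbb E\|\mathcal D_P(E)\|_F^2\le2vp. \tag{2}
$$
The left-hand sides are the first-order errors of the plug-in estimators. For Gaussian noise they are also the Cramér–Rao bounds for unbiased estimation, even if the covariance is known. Our goal is to attain them when the noise is large.

**The estimator.** Write $G(z)=(A-z)^{-1}$. For even $L$, define the circle average and its discretization by
$$
\langle F\rangle_x=\frac1{2\pi}\int_0^{2\pi}F(xe^{\mathbf i\phi})\,d\phi,\qquad
\langle F\rangle_{x,L}=\frac1L\sum_{t=1}^LF\big(xe^{\mathbf i\pi(2t-1)/L}\big).
$$
For every $x$ in the gap, Cauchy's formula gives
$$
A_p^{-1}=G(0)-\langle G\rangle_x,\qquad P=-\langle zG\rangle_x. \tag{3}
$$

*(a) Estimating the resolvent.* Let $D=\binom ks$. Define a $Dn\times Dn$ matrix $\mathcal K(z)$, with blocks indexed by the $s$-subsets of $[k]$, by
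$$
\mathcal K(z)_{IJ}=\frac{\tilde A_j-z}{s+1}\quad\text{if } I\cup J=[k]\setminus\{j\},
$$
and $\mathcal K(z)_{IJ}=0$ if $I\cap J\ne\emptyset$. Let $V$ be the column of $D$ blocks, each equal to $D^{-1/2}I_n$, and let $\tau=e^{-10\ell}$. Set
$$
\hat Y(z)=\arg\min\{\|Y\|_F:\ \|\mathcal K(z)Y-V\|_F\le\tau\},\qquad \hat G(z)=V^\top\hat Y(z).
$$
If the constraint is infeasible, set $\hat G(z)=0$.

*(b) Finding the gap.* The *test* $(m,r)$ computes $\hat N=-\operatorname{Re}\langle z\operatorname{tr}\hat G\rangle_{m,L}$, where $L$ is the least even integer with $L\ge15\ell m/r$. The test is *high* if $\hat N>p+\frac12$ and *low* if $\hat N<p-\frac12$.

Start from the interval $[y,y+r]=[0,R]$. Choose multiples $m_1,m_2$ of $r/24$ with
$$
m_1\in[y+\tfrac r3,\ y+\tfrac{3r}8],\qquad m_2\in[y+\tfrac{5r}8,\ y+\tfrac{2r}3],
$$
and run the tests $(m_1,r)$ and $(m_2,r)$.

- If one of them is high, repeat with the left three quarters of the interval.
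- Otherwise, if one is low, repeat with the right three quarters.
- Otherwise, return $\hat x=(m_1+m_2)/2$.

The search is abandoned if $r$ falls below $\varepsilon R/4$.

*(c) Output.* With $L_0=2\lceil e^{10\ell}\rceil$, return
$$
\hat B=\hat G(0)-\langle\hat G\rangle_{\hat x,L_0},\qquad \hat P=-\langle z\hat G\rangle_{\hat x,L_0}.
$$

Since $D\le4^s$, the procedure solves $(n/\varepsilon)^{O(1)}$ regularized least-squares problems of size $(n/\varepsilon)^{O(1)}$. Truncating the real symmetric part of either output to rank $p$ at most doubles its error.

**Main result.**

**Theorem 2.1 (First-order optimal recovery).** *Suppose $\ell^3v\le c$. There are mean-zero random matrices $\mathcal R,\mathcal R_P$ satisfying*
$$
\mathbb E\|\mathcal R\|_F^2\le C\ell^2v\,\mathbb E\|\mathcal D(E)\|_F^2,\qquad
\mathbb E\|\mathcal R_P\|_F^2\le C\ell^2v\,\mathbb E\|\mathcal D_P(E)\|_F^2, \tag{4}
$$
*for which the following holds with probability at least $1-\varepsilon-C\ell^3v$. The point $\hat x$ lies in the gap, at distance at least $\delta/64$ from its ends, and*
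$$
\|\hat B-A_p^{-1}-\mathcal D(E)-\mathcal R\|_F\le\varepsilon/\sigma_n,\qquad
\|\hat P-P-\mathcal D_P(E)-\mathcal R_P\|_F\le\varepsilon .
$$

By (2), the relative Frobenius errors are $O(\sqrt v+\varepsilon)$ with probability at least $0.9$.

**The noise condition.** For identically distributed noise, $v\le\|\mathbb EE^2\|(\sigma_n^{-2}+4\delta^{-2})$. Up to logarithms, our hypothesis therefore follows from a mean-square version of the hypothesis in (1). It is often much weaker, because $H$ discounts each eigendirection by its distance from zero and from the gap.

The term $A^{-2}$ is used only at $z=0$ and can be dropped for the statements about $\hat x$ and $\hat P$. The theorem thus also covers the leading eigenspace $I_n-P$ of a symmetric matrix.

**Our bound for a random matrix noise model.** Call the noise *$\Delta$-sub-Gaussian* if
$$
\mathbb E\exp\operatorname{tr}(E_jX)\le\exp(k\Delta^2\|X\|_F^2)\quad\text{for all } j \text{ and all real symmetric }X.
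$$
Let $W$ denote a GOE matrix, with off-diagonal variance $1$ and diagonal variance $2$. Equality holds above for $E_j=\sqrt k\Delta W_j$, in which case $E$ has the law of $\Delta W$. Put
$$
g=\|(|A|-x_*)^{-1}\|_F,\qquad \Psi=\frac{\|A^{-1}\|_F}{\sigma_n}+\frac g{\sigma_{n-p}}.
$$

**Theorem 2.2 (Spectral-norm bound).** *Suppose the noise is $\Delta$-sub-Gaussian and $\Delta(\|A^{-1}\|_F+g)\le c\ell^{-3/2}$. With probability at least $0.9$,*
$$
\|\hat B-A_p^{-1}\|\le C\Delta\Psi+\varepsilon/\sigma_n,\qquad \|\hat P-P\|\le C\Delta g+\varepsilon .
$$

For PD $A$, let $\mathcal N(A)$ be the set of symmetric matrices whose ordered eigenvalues satisfy
$$
|\lambda_a'-\lambda_a|\le\tfrac1{10}\min\{\lambda_a,|\lambda_a-x_*|\}\quad\text{for all }a.
$$
On this set, $\delta$, $\|A^{-1}\|_F$, $g$ and $\Psi$ change by at most constant factors.

**Theorem 2.3 (Lower bound for every spectrum).** *Let $A$ be PD, let $E_j=\sqrt k\Delta W_j$, and suppose $\Delta\max\{\|A^{-1}\|_F,g\}\le1$. Every estimator of the rank-$p$ inverse approximation has, at some $A'\in\mathcal N(A)$, spectral-norm error at least $c\Delta\Psi$ with probability at least $1/3$. The same holds for the projector, with error $c\Delta g$.*

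When $\Delta\max\{\|A^{-1}\|_F,g\}=1$, one of the two targets has relative error bounded below by a constant. The noise level in Theorem 2.2 is therefore optimal for recovering the pair, up to a factor $O(\ell^{3/2})$.

**Comparison to the plug-in bound.** For Wigner noise, Theorem 2.2 replaces the factors $\sqrt n/\lambda_n$ and $\sqrt n/\delta$ in (1) by $\|A^{-1}\|_F\le\sqrt n/\lambda_n$ and $g\le2\sqrt n/\delta$. Consider the spectrum $1,2,\dots,n$, which models the harmonic oscillator studied in [17], with $p$ fixed. Both new factors are $O(1)$. The error bound improves on (1) by a factor $\sqrt n$, and the admissible $\Delta$ rises from order $n^{-1/2}$ to order $\ell^{-3/2}$.

**Applicability of assumptions.** A sampled or sketched matrix that averages independent unbiased terms can be split into $k$ batches at no cost. A single observation with Gaussian noise of known covariance, as in the Gaussian privacy mechanism, can also be split (compare [12]). Draw independent copies $Z_1,\dots,Z_k$ of $E$, with average $\bar Z$. Then the matrices $\tilde A+\sqrt k(Z_j-\bar Z)$ are independent and unbiased, and their average is $\tilde A$.

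## 3 Proof overview

The proof of Theorem 2.1 has three steps. First, we show that $\hat G$ computes a Neumann series around the unknown matrix $A$ in which no noise matrix is repeated. Second, we show that the search finds the gap. Third, we show that the linear term dominates the resulting contour integral. The argument below is complete except for Lemmas 3.2 and 3.3, which are proved in Section 6.

Write $\|X\|_{L^2}=(\mathbb E\|X\|_F^2)^{1/2}$. Suppose $M$ is diagonal in the eigenbasis of $A$, with $M^*M\preceq t^2H$, and $X$ is independent of $E_j$. Conditioning on $X$ gives
$$
\|ME_jX\|_{L^2}\le t\sqrt\nu\,\|X\|_{L^2},\qquad \|XE_jM\|_{L^2}\le t\sqrt\nu\,\|X\|_{L^2}. \tag{5}
$$
For a $q$-linear map $T$, let $U[T]$ be the average of $T(E_{j_1},\dots,E_{j_q})$ over all tuples of distinct indices. Terms with different index sets are orthogonal in $L^2$. Hence
$$
\|U[T]\|_{L^2}^2\le\binom kq^{-1}\operatorname*{avg}_{j_1,\dots,j_q}\|T(E_{j_1},\dots,E_{j_q})\|_{L^2}^2. \tag{6}
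$$

**Step 1: A Neumann series without repeated factors.** For $I\subseteq[k]$, let $Q_q^I(z)$ be the average of $GE_{j_1}G\cdots E_{j_q}G$ over tuples of distinct indices in $I$, with $Q_0^I=G$. Put $Q_q=Q_q^{[k]}$ and
$$
G^\circ(z)=\sum_{q=0}^s(-1)^qQ_q(z).
$$
Then $\mathbb EG^\circ=G$. Call a point $z$ outside the spectrum *safe* if $4\nu\,G(z)^*G(z)\preceq H$.

**Lemma 3.1.** *For each safe $z$ there is an event $\mathcal E_z$, of probability at least $1-e^{-20\ell}$, such that*
$$
\mathbb E\big[\|\hat G(z)-G^\circ(z)\|_F\,\mathbf 1_{\mathcal E_z}\big]\le4\tau\|G(z)\|_F .
$$

*Proof.* Let $Y^\circ$ have blocks $Y^\circ_I=D^{-1/2}\sum_{q=0}^s(-1)^qQ_q^I$. Then $V^\top Y^\circ=G^\circ$, and this matrix equals its transpose. For $|J|=s+1$ and $q\le s$,
$$
\frac1{s+1}\sum_{j\in J}(A-z+E_j)\,Q_q^{J\setminus\{j\}}=(A-z)\big(Q_q^J+Q_{q+1}^J\big).
$$
Take $J=[k]\setminus I$ and sum over $q$ with alternating signs. The sum telescopes, so $Z:=\mathcal KY^\circ-V$ has blocks
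$$
Z_I=(-1)^sD^{-1/2}(A-z)\,Q_{s+1}^{[k]\setminus I}.
$$
By (5), applied with $t\sqrt\nu\le\frac12$, we have $\|Y^\circ\|_{L^2}\le2\|G\|_F$ and $\|Z\|_{L^2}^2\le n4^{-s}$. The event $\mathcal E_z=\{\|Z\|_F\le\tau\}$ therefore fails with probability at most $n4^{-s}\tau^{-2}\le e^{-20\ell}$.

On $\mathcal E_z$ the matrix $Y^\circ$ is feasible, so $\|\hat Y\|_F\le\|Y^\circ\|_F$. Put $\hat Z=\mathcal K\hat Y-V$. Since $\mathcal K^\top=\mathcal K$,
$$
G^\circ+(Y^\circ)^\top\hat Z=(Y^\circ)^\top\mathcal K\hat Y=\hat G+Z^\top\hat Y .
$$
Thus $\|\hat G-G^\circ\|_F\le2\tau\|Y^\circ\|_F$. ∎

**Step 2: Locating the gap.** Call a test $(m,r)$ *relevant* if $r=(3/4)^iR\ge3\delta/8$ for some integer $i\ge0$, and $m$ is a multiple of $r/24$ with $m\ge r/3$ and $|m-x_*|\le r$. There are $O(\ell)$ relevant tests, and they do not depend on the data. Each satisfies
$$
Lr/m\le C\ell,\qquad L\le C\ell/\varepsilon. \tag{7}
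$$
For real $\lambda$ and complex $z$,
$$
\big||\lambda|-x_*\big|\le|\lambda-z|+\big||z|-x_*\big|. \tag{8}
$$
The nodes $z_t=me^{\mathbf i\pi(2t-1)/L}$ satisfy $|\operatorname{Im}z_t|\ge2m/L$. By (7) and (8), $G^*G\preceq C\ell^2H$ at these nodes. Since $\ell^2\nu\le C\ell^3v$ is small, they are safe, even when $m$ is an eigenvalue.

The noiseless value of the test is $N=\sum_a\chi(\lambda_a)$, where
$$
\chi(\lambda)=-\frac1L\sum_{t=1}^L\frac{z_t}{\lambda-z_t}=\frac1{1+(\lambda/m)^L}.
$$
Put $N^\circ=-\langle z\operatorname{tr}G^\circ\rangle_{m,L}$ and $w=\sum_a\min\{\chi(\lambda_a),1-\chi(\lambda_a)\}$.

**Lemma 3.2 (Relative accuracy of the count).** *For every relevant test, $\|N^\circ-N\|_{L^2}\le C\ell\sqrt v\,(w+1)$.*

By Lemma 3.1, the expectation of $|\hat N-N^\circ|$ on $\bigcap_t\mathcal E_{z_t}$ is at most $2nL\tau\le C\ell e^{-9\ell}$. Markov's inequality, Chebyshev's inequality and a union bound now show that, with probability at least $1-\varepsilon/2-C\ell^3v$,
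$$
|\hat N-N|\le(w+1)/10\quad\text{for all relevant tests}. \tag{9}
$$
We assume (9) for the rest of this step.

The choice of $L$ gives $1-\chi(\lambda)\le e^{-\ell}\le1/(100n)$ when $|\lambda|\le m-r/12$. It gives the same bound for $\chi(\lambda)$ when $|\lambda|\ge m+r/12$, because $\log(1+t)\ge0.8t$ for $0\le t\le\frac14$.

Suppose $\sigma_{n-p+1}\le m-r/12$, and let $h=\sum_{a\text{ outer}}\chi(\lambda_a)$. Then $N\ge p+h-0.01$ and $w\le h+0.01$. By (9),
$$
\hat N\ge p+0.9h-0.12 .
$$
So the test is not low. If also $\sigma_{n-p}\le m-r/12$, then $h\ge0.99$ and the test is high. Exchanging the roles of inner and outer indices gives two more implications. Together,
$$
\begin{aligned}
\text{low}&\ \Rightarrow\ \sigma_{n-p+1}>m-r/12, &\qquad \text{not high}&\ \Rightarrow\ \sigma_{n-p}>m-r/12,\\
\text{high}&\ \Rightarrow\ \sigma_{n-p}<m+r/12, & \text{not low}&\ \Rightarrow\ \sigma_{n-p+1}<m+r/12 .
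\end{aligned}
$$

We claim that the search interval always contains $x_*$ and has length at least $3\delta/8$, so that all its tests are relevant. This holds initially. A high test implies $x_*+\delta/2<y+3r/4$, and a low test implies $x_*-\delta/2>y+r/4$. In either case the retained interval contains $x_*$, and $r>\delta/2$. This proves the claim.

The search therefore stops with neither test high or low. At that point
$$
\sigma_{n-p+1}<m_1+r/12,\qquad \sigma_{n-p}>m_2-r/12,\qquad m_2-m_1\ge r/4 .
$$
Hence $\hat x$ lies in the gap, at distance at least $r/24\ge\delta/64$ from its ends. It is also a multiple of $r/48$ within distance $r$ of $x_*$. So it belongs to a deterministic set $\mathcal X$ of $O(\ell)$ points of the gap, each at distance at least $\delta/64$ from the ends.

**Step 3: Dominance of the linear term and proof completion.** Define
$$
B^\circ=G^\circ(0)-\langle G^\circ\rangle_x,\qquad P^\circ=-\langle zG^\circ\rangle_x .
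$$
The poles of $G^\circ$ are eigenvalues of $A$, so these matrices are the same for all $x$ in the gap. By (3) and its derivative in $A$, the terms of order zero and one in $B^\circ$ are $A_p^{-1}$ and $\mathcal D(E)$. Those in $P^\circ$ are $P$ and $\mathcal D_P(E)$. Let $\mathcal R$ and $\mathcal R_P$ be the sums of the terms of order $2\le q\le s$. They have mean zero.

**Lemma 3.3 (The linear term dominates).** *The matrices $\mathcal R$ and $\mathcal R_P$ satisfy (4).*

It remains to compare $\hat B,\hat P$ with $B^\circ,P^\circ$. Fix $x\in\mathcal X$. On the circle $|z|=x$ we have $\|G\|\le64/\delta\le64/(\varepsilon x)$, and (8) gives $G^*G\preceq33^2H$. Every point of the circle is therefore safe, and so is $0$. By (5) and the identity $G'=G^2$,
$$
\|(G^\circ)'(z)\|_{L^2}\le\sum_{q\ge0}(q+1)2^{-q}\|G\|\|G\|_F\le\frac{C\sqrt n}{\varepsilon^2x^2}.
$$
Replacing $\langle G^\circ\rangle_x$ by its Riemann sum thus costs at most $C\sqrt n/(L_0\varepsilon^2x)$ in $L^2$.

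Now apply Lemma 3.1 at $0$ and at the $L_0$ nodes. On the intersection of its events, the output computed at $x$ differs from $B^\circ$ by at most $Ce^{-8\ell}/\sigma_n$ in expected Frobenius norm. The same argument gives $Ce^{-8\ell}$ for the projector. Markov's inequality and a union bound over $\mathcal X$ show that, with probability at least $1-\varepsilon/2$, these differences are at most $\varepsilon/\sigma_n$ and $\varepsilon$ for all $x\in\mathcal X$. Together with Step 2, this proves Theorem 2.1. ∎

## 4 Extension of Theorem 2.1 to weighted norms

Sampling noise is larger in the directions where $A$ is large. The following extension accounts for this without changing the estimator.

**Theorem 4.1.** *Let $S$ be PD and diagonal in the eigenbasis of $A$, with condition number at most $1/\varepsilon$. Let $v$ be any number such that $\mathbb E[E_jSHSE_j]\preceq kvS^2$ for all $j$. Then Theorem 2.1 holds for this $v$, with the norm $\|SXS\|_F$ in place of $\|X\|_F$ on both sides of (4).*

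*Proof.* With $\nu=kv$, inequality (5) becomes
$$
\|SME_jX\|_{L^2}\le t\sqrt\nu\,\|SX\|_{L^2},\qquad \|XE_jMS\|_{L^2}\le t\sqrt\nu\,\|XS\|_{L^2}.
$$
The $L^2$ bounds on $Y^\circ$, $Z$, $G^\circ$ and $(G^\circ)'$ each lose a factor $1/\varepsilon\le e^\ell$, which the estimates in Section 3 absorb. The proof of Lemma 3.2 applies (5) only to scalars $u_a^\top Xu_a=u_a^\top SXS^{-1}u_a$, so it loses nothing. The proof of Lemma 3.3 uses (5), (6) and entrywise comparisons in the eigenbasis, all of which hold in the weighted norm. ∎

For example, let $\tilde A$ be the average of $n_0$ independent copies of $\zeta\zeta^\top$, split into $k$ equal batches. Suppose $\mathbb E\zeta\zeta^\top=A$ and $\mathbb E(u^\top\zeta)^4\le\kappa(u^\top Au)^2$ for all $u$. Cauchy–Schwarz gives $\mathbb E[(\zeta^\top M\zeta)\zeta\zeta^\top]\preceq\kappa\operatorname{tr}(AM)A$ for $M\succeq0$. If $A$ has condition number at most $\varepsilon^{-2}$, we may take $S=A^{1/2}$ and
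$$
v=\frac\kappa{n_0}\Big(n+\sum_a\frac{\lambda_a^2}{(\lambda_a-x_*)^2}\Big).
$$
For the projector, the term $n$ can be omitted.

## 5 Sharp spectral-norm bounds

### 5.1 Proof of Theorem 2.2

The sub-Gaussian assumption gives $\mathbb E(u^\top E_ju')^2\le2k\Delta^2$ for unit vectors $u,u'$. Hence $v\le2\Delta^2\operatorname{tr}H$, and Theorem 2.1 applies. By Markov's inequality it suffices to prove
$$
\mathbb E\|B^\circ-A_p^{-1}\|\le C\Delta\Psi,\qquad \mathbb E\|P^\circ-P\|\le C\Delta g .
$$

**Terms of order at least two.** Fix $z=0$ or $|z|=x_*$. In the second case $\|G\|_F\le g$. Define the norm $\|Y\|_z=\|Y\|/\|G\|+\|Y\|_F/\|G\|_F$. By the Gaussian estimates in Appendix B,
$$
\mathbb E\|GWY\|_z\le C\|G\|_F\|Y\|_z\quad\text{for every fixed }Y.
$$
Following Hoeffding [8], write $Q_q$ as an average of products $G\bar E_1G\cdots\bar E_qG$, where the $\bar E_i$ are averages over disjoint groups of $\lfloor k/q\rfloor$ noise matrices. Each $\bar E_i$ satisfies the sub-Gaussian inequality with $2q\Delta^2$ in place of $k\Delta^2$. Applying the comparison theorem of Appendix B to one factor at a time gives
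$$
\mathbb E\|Q_q(z)\|\le2\|G\|\,\big(C\sqrt q\,\Delta\|G\|_F\big)^q. \tag{10}
$$
Since $C\sqrt s\,\Delta\|G\|_F\le\frac12$, the sum of (10) over $2\le q\le s$ is at most $C\|G\|(\Delta\|G\|_F)^2$. At $z=0$, all terms of order $q\ge1$ together contribute at most $C\Delta\|A^{-1}\|_F/\sigma_n$.

On the circle, $\|G(z)\|^{-1}\ge\max\{\delta/2,|\operatorname{Im}z|\}$. Therefore
$$
x_*\big\langle\|G\|\big\rangle_{x_*}\le C\log(4x_*/\delta)\le C\ell. \tag{11}
$$
The circle terms of order $q\ge2$ thus contribute at most $C\ell(\Delta g)^2\le C\Delta g$ to $P^\circ$. They contribute at most $C\Delta g/x_*$ to $B^\circ$.

**The linear term on the circle.** Put $d_a=||\lambda_a|-x_*|$. In the eigenbasis, both $x_*\langle GEG\rangle_{x_*}$ and $\langle zGEG\rangle_{x_*}$ have entries of the form $c_{ab}E_{ab}$. The values of $|c_{ab}|$ for these two matrices are:

- $0$ and $0$, if both indices are inner;
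- $x_*/|\lambda_b(\lambda_b-\lambda_a)|$ and $1/|\lambda_b-\lambda_a|$, if $a$ is inner and $b$ is outer;
- $x_*/|\lambda_a\lambda_b|$ and $0$, if both are outer.

In every case $|c_{ab}|\le1/\max\{d_a,d_b\}$. By the comparison theorem, it remains to show that $\mathbb E\|(c_{ab}W_{ab})\|\le Cg$.

Relabel so that $d_1\le\dots\le d_n$, and consider the lower triangular part, with or without the diagonal. Its rows $2^t\le a<2^{t+1}$ have fewer than $2^{t+1}$ nonzero columns. Their entries are independent Gaussians of variance at most $2d_{2^t}^{-2}$, so this block has expected squared norm at most $C2^td_{2^t}^{-2}$. The squared norm of a stack of blocks is at most the sum of their squared norms, and
$$
\sum_t2^td_{2^t}^{-2}\le2\sum_ad_a^{-2}=2g^2 .
$$
The upper triangular part is handled by transposition. Since $x_*\ge\sigma_{n-p}/2$, the theorem follows. ∎

### 5.2 Proof of Theorem 2.3

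The matrix $\tilde A$ is a sufficient statistic. By rotation invariance we may take $A$ diagonal, with $\lambda_1\ge\dots\ge\lambda_n$. Write $x=x_*$ and $\eta=1/100$. On $\mathcal N(A)$ the target is $f(A')$, where $f(y)=y^{-1}\mathbf 1_{y<x}$ or $f(y)=\mathbf 1_{y<x}$. Both functions are nonincreasing on $(0,\infty)$. We use Assouad's method [21].

**A family of alternatives.** Fix an index $i$ and write $\{\mu,\mu'\}=\{0,x\}$. Call $(i,\mu)$ *usable* if $|\lambda_i-\mu'|\ge x/2$. For a usable pair and signs $(\xi_a)_{a\ne i}$, put
$$
h=\eta\Delta\sum_{a\ne i}\xi_ae_a,\qquad h_y=G(y)h,\qquad
A_\xi=A+e_ih^\top+he_i^\top+(h^\top h_\mu)\,e_ie_i^\top .
$$
For $y\in\{0,x\}$ we have $\|h_y\|\le\eta$ and
$$
A_\xi-y=(I_n+e_ih_y^\top)(A-y+\beta_ye_ie_i^\top)(I_n+h_ye_i^\top),\qquad \beta_y=h^\top(h_\mu-h_y). \tag{12}
$$
Here $\beta_\mu=0$, and the resolvent identity gives
$$
|\beta_{\mu'}|=x|h_0^\top h_x|\le\eta^2x\le2\eta^2|\lambda_i-\mu'| .
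$$
So the middle factor in (12) lies between $A-y-2\eta^2|A-y|$ and $A-y+2\eta^2|A-y|$. By Ostrowski's theorem, the $a$-th eigenvalue of $A_\xi$ is within $|\lambda_a-y|/10$ of $\lambda_a$. Hence $A_\xi\in\mathcal N(A)$.

**Separation of the targets.** Let $\omega$ be the spectral measure of $A_\xi$ at $e_i$. It does not depend on $\xi$, since the $A_\xi$ are conjugate by diagonal sign matrices. From (12),
$$
(\lambda_i-\mu)(A_\xi-\mu)^{-1}e_i=e_i-h_\mu,\qquad\text{so}\qquad
\int\Big(\frac{\lambda_i-\mu}{y-\mu}-1\Big)^2d\omega(y)\le\eta^2 .
$$
At least half of the mass of $\omega$ therefore satisfies
$$
\tfrac12\le\frac{y-\mu}{\lambda_i-\mu}\le\tfrac32. \tag{13}
$$
An eigenvector $\varphi$ of $A_\xi$ with eigenvalue $y$ satisfies $(y-\lambda_a)\varphi_a=\eta\Delta\xi_a\varphi_i$ for $a\ne i$. In particular, $\omega$ has no atom at $\lambda_a$. Summing $(f(y)-f(\lambda_a))\varphi_a\varphi_i$ over an orthonormal eigenbasis, and using that $f$ is monotone, gives
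$$
f(A_\xi)_{ai}=-\xi_ab_a,\qquad b_a=\eta\Delta\int\Big|\frac{f(y)-f(\lambda_a)}{y-\lambda_a}\Big|\,d\omega(y).
$$

Take $\xi$ uniformly at random, and guess $\xi_a$ from the sign of the $(a,i)$ entry of the estimator. The sign $\xi_a$ affects only the observation $\tilde A_{ai}$, which is Gaussian with mean $\eta\Delta\xi_a$ and variance $\Delta^2$. So each guess is wrong with probability at least $0.49$.

The squared spectral error is at least the sum of $b_a^2$ over the wrong guesses. This sum is at most $\sum b_a^2$ and has mean at least $0.49\sum b_a^2$. With probability at least $1/3$, the error is therefore at least $(\frac15\sum_{a\ne i}b_a^2)^{1/2}$.

**Choice of the pair.** We first treat the projector. The pair $(n-p,x)$ is always usable. By (13), it gives $b_a\ge c\Delta/|\lambda_a-x|$ for all inner $a$.

If $(n-p+1,x)$ is usable, it gives the same bound for all outer $a$. If it is not usable, then $\lambda_{n-p+1}<x/2$ and $\lambda_{n-p}>3x/2$. In that case $(n,0)$ is usable and gives $b_a\ge c\Delta/\lambda_a\ge c\Delta/(3|\lambda_a-x|)$ for all outer $a$.

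One of these choices yields the lower bound $c\Delta g$. For the inverse, each divided difference across $x$ is at least $1/x$ times the one for the projector. So the same choices yield $c\Delta g/x\ge c\Delta g/\lambda_{n-p}$.

It remains to obtain $c\Delta\|A^{-1}\|_F/\lambda_n$ for the inverse. If $\lambda_n>x/2$, then $\|A^{-1}\|_F/\lambda_n\le2g/x$ and we are done. Otherwise $(n,0)$ is usable and gives $b_a\ge c\Delta/(\lambda_n\lambda_a)$ for all $a\ne n$.

The missing term $c\Delta/\lambda_n^2$ comes from the two matrices $A$ and $A+\eta\Delta e_ne_n^\top$ in $\mathcal N(A)$. Their observation laws are within total variation distance $\eta$, while their targets differ by at least $\eta\Delta/(2\lambda_n^2)$. The largest of the lower bounds obtained is at least $c\Delta\Psi$. ∎

## 6 Contour integral estimations

In this section $X_1,\dots,X_q$ stand for $E_{j_1},\dots,E_{j_q}$ with distinct indices, written in the eigenbasis of $A$.

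### 6.1 Estimating the count: proof of Lemma 3.2

For $1\le q\le s$, let
$$
\psi(z)=\operatorname{tr}(GX_1\cdots GX_q)=\sum_{b_1,\dots,b_q}\frac{(X_1)_{b_1b_2}\cdots(X_q)_{b_qb_1}}{(\lambda_{b_1}-z)\cdots(\lambda_{b_q}-z)},
\qquad \mathcal L\psi=-\frac1L\sum_tz_t\psi'(z_t).
$$
Since $G'=G^2$ and the trace is cyclic, $\operatorname{tr}Q_q=U[\psi']/q$. The term of order $q$ in $N^\circ$ is therefore $(-1)^qU[\mathcal L\psi]/q$.

**Splitting by the eigenvalue nearest to the circle.** Put $\rho_a=|\log(|\lambda_a|/m)|$, and relabel so that $\rho_1\le\dots\le\rho_n$. Write $\psi=\sum_a\psi_a$, where $\psi_a$ collects the terms with $\min_ib_i=a$. The poles of $\psi_a$ lie in $\{\lambda_b:b\ge a\}$.

Group the terms of $\psi_a$ by the first position $i$ at which $b_i=a$. This expresses $\psi_a$ as a sum of $q$ scalars
$$
u_a^\top(M_iX_i)(M_{i+1}X_{i+1})\cdots(M_{i-1}X_{i-1})\,u_a ,
$$
with subscripts taken cyclically. Each $M$ is the restriction of $G(z)$ to the indices $b\ge a$ or to the indices $b>a$. Differentiating produces $q^2$ scalars, in each of which one $M$ is replaced by $M^2$.

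Suppose that $z$ satisfies
$$
\big||z|-x_*\big|\le Cr,\qquad \min_{b\ge a}|\lambda_b-z|\ge d(z):=c\,\big(m/L+|\operatorname{Im}z|\big). \tag{14}
$$
Then (8) gives $M^*M\preceq(1+Cr/d)^2H$. By (5) and (7),
$$
\|\psi_a'(z)\|_{L^2}\le\frac{q^2}d\Big(1+\frac{Cr}d\Big)^q\nu^{q/2}
\le Cq^2(C\ell)^{q-1}\nu^{q/2}\Big(\frac1d+\frac r{d^2}\Big). \tag{15}
$$
The integral of $1/d+r/d^2$ over a circle centered at $0$, with radius comparable to $m$, is at most $C(\log L+Lr/m)\le C\ell$. The same bound holds for $m/L$ times its sum over the nodes.

**Exponential decay.** Put $\rho=\min\{\rho_a,15\ell/L\}$, so that $\rho\le r/m\le3$. We claim that
$$
\|\mathcal L\psi_a\|_{L^2}\le q^2(C\ell\sqrt\nu)^q\,e^{-L\rho}. \tag{16}
$$
If $\rho<2/L$, then $e^{-L\rho}\ge e^{-2}$. The nodes satisfy (14), and summing (15) over them proves (16).

If $\rho\ge2/L$, let $\Gamma_\pm$ be the circles $|z|=me^{\pm(\rho-1/L)}$. Their radii are comparable to $m$, and their points satisfy (14). The annulus between them contains all the nodes and no pole of $\psi_a$. The residue of $\chi$ at $z_t$ is $-z_t/L$, and the derivative $\psi_a'$ has integral zero over $\Gamma_-$. Hence
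$$
\mathcal L\psi_a=\frac1{2\pi\mathbf i}\oint_{\Gamma_+}\chi\,\psi_a'\,dz-\frac1{2\pi\mathbf i}\oint_{\Gamma_-}(\chi-1)\,\psi_a'\,dz .
$$
Both $|\chi|$ on $\Gamma_+$ and $|\chi-1|$ on $\Gamma_-$ are at most $(e^{L\rho-1}-1)^{-1}\le Ce^{-L\rho}$. Integrating (15) proves (16) in this case as well.

**Summation.** We have
$$
e^{-L\rho}\le2\min\{\chi(\lambda_a),1-\chi(\lambda_a)\}+e^{-15\ell}.
$$
Sum (16) over $a$, and apply (6) with $\binom kq\ge k$. Since $\ell\sqrt\nu$ is small,
$$
\|N^\circ-N\|_{L^2}\le\frac{2w+1}{\sqrt k}\sum_{q\ge1}q\,(C\ell\sqrt\nu)^q\le C\ell\sqrt v\,(w+1).
$$
∎

### 6.2 Estimating the remainder: proof of Lemma 3.3

Take $x=x_*$ and put $\Pi(z)=GX_1G\cdots X_qG$. Up to sign, the terms of order $q$ in $B^\circ$ and $P^\circ$ are $U[T]$ and $U[T_P]$, where
$$
T=\Pi(0)-\langle\Pi\rangle_x,\qquad T_P=\langle z\Pi\rangle_x .
$$
At $0$ and on the circle we have $G^*G\preceq H$, so (5) applies with $t=1$. Write $G=G_0+G_1$, with $G_0=GP$ and $G_1=G(I_n-P)$, and expand $\Pi$ into words.

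**Pure words.** The word containing only $G_1$ is analytic in the closed disc. By the mean value property, it contributes to neither $T$ nor $T_P$.

The word containing only $G_0$ is analytic outside the open disc and is $O(|z|^{-2})$ at infinity, so both of its circle averages vanish. Its value at $0$ ends with the factor $G_0X_qG_0=-P\mathcal D(X_q)P$. By (5), this value has $L^2$ norm at most $\nu^{(q-1)/2}\|\mathcal D(X_q)\|_{L^2}$.

**Mixed words.** Group the other words by the first change of subscript. Their sum is
$$
\sum_{e\in\{0,1\}}\sum_{i=1}^q(G_eX_1)\cdots(G_eX_{i-1})\,\big[G_eX_iG_{1-e}\big]\,(X_{i+1}G)\cdots(X_qG).
$$
By (5), each summand has $L^2$ norm at most $\nu^{(q-1)/2}\|G_0X_iG_1\|_{L^2}$. For $a$ inner and $b$ outer,
$$
\frac1{(\lambda_a-z)(\lambda_b-z)}=\frac1{\lambda_b-\lambda_a}\Big(\frac1{\lambda_a-z}-\frac1{\lambda_b-z}\Big).
$$
Compare entries, using $|\lambda_a|<x<|\lambda_b|$. At $z=0$ this gives $\|G_0XG_1\|_F\le2\|\mathcal D(X)\|_F$. On the circle it gives
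$$
\|G_0XG_1\|_F\le2x\|G\|\,\|\mathcal D(X)\|_F,\qquad \|G_0XG_1\|_F\le2\|G\|\,\|\mathcal D_P(X)\|_F .
$$

**Summation.** Averaging over the circle with (11), we obtain
$$
\|T\|_{L^2}\le C\ell\,\nu^{(q-1)/2}\sum_{i=1}^q\|\mathcal D(X_i)\|_{L^2},
$$
and the same inequality for $T_P$ and $\mathcal D_P$. By independence, $\frac1k\sum_j\|\mathcal D(E_j)\|_{L^2}^2=k\|\mathcal D(E)\|_{L^2}^2$. Terms of different orders are orthogonal, and $\binom kq\ge\binom k2$ for $2\le q\le s$. Hence (6) gives
$$
\|\mathcal R\|_{L^2}^2\le\frac{C\ell^2}k\sum_{q\ge2}q^2\nu^{q-1}\,\|\mathcal D(E)\|_{L^2}^2\le C\ell^2v\,\|\mathcal D(E)\|_{L^2}^2 .
$$
The proof for $\mathcal R_P$ is identical. ∎

## 7 Conclusion, limitations, and future work

Low-rank inverse approximations and eigenspaces can be recovered with first-order error under a condition on the second moments of the noise, without knowing where the gap lies. For Gaussian Wigner noise, the recoverable range is determined, up to logarithms, by the Frobenius norms of the resolvent at zero and in the gap.

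The result has limitations. Unlike (1), it requires unbiased noise that can be split into independent parts. The running time is polynomial, but its exponent is large, and we do not propose the estimator as a practical solver. We do not know whether the power $\ell^3$ in the noise condition is necessary. Under second moments alone, the sharp statement is in Frobenius norm and the failure probability is of Chebyshev type.

It would be useful to obtain the same guarantees at the cost of a few eigendecompositions, and to determine the optimal spectral-norm error for a general noise covariance.

## Appendix A: An example illustrating the failure of the plug-in estimator

Let $A=\operatorname{Diag}[1,2,\sqrt n,\dots,\sqrt n]$ and $p=1$, so that $A_1^{-1}=e_1e_1^\top$. Put $u_\pm=(e_1\pm e_2)/\sqrt2$. Let
$$
E_j=\sqrt k\,\Delta\,(u_+\gamma_j^\top+\gamma_ju_+^\top),
$$
where the $\gamma_j$ are independent standard Gaussian vectors on the last $n-2$ coordinates. Then $E=\Delta(u_+\gamma^\top+\gamma u_+^\top)$ for another such vector $\gamma$. Suppose
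$$
n^{-1/4}\ll\Delta\ll(\log n)^{-3/2}.
$$

The Schur complement of $\tilde A$ on the first two coordinates is $\operatorname{Diag}[1,2]-tu_+u_+^\top$, where $t=\Delta^2\|\gamma\|^2/\sqrt n\to\infty$ in probability. Its inverse tends to $\frac23u_-u_-^\top$. The other blocks of $\tilde A^{-1}$ have norm $O(\Delta+n^{-1/2})$ with probability tending to one. Therefore
$$
\big\|(\tilde A^{-1})_1-\tfrac23u_-u_-^\top\big\|\to0\quad\text{in probability}.
$$
The plug-in eigenvector is asymptotically at an angle of $45^\circ$ to the true one.

On the other hand, $\operatorname{tr}H=O(1)$ and $v=O(\Delta^2)$. Theorem 2.1 with $\varepsilon=1/n$, together with (2), gives $\|\hat B-A_1^{-1}\|_F=O(\Delta)$ in probability. Here $\|E\|\approx\Delta\sqrt n$, while $\sigma_n=\delta=1$.

## Appendix B: Some classical bounds

**Sub-Gaussian comparison** (Talagrand; see [18, Theorem 1.1]). Let $X$ be a random vector in a Euclidean space with $\mathbb Ee^{\langle X,y\rangle}\le e^{\|y\|^2/2}$ for all $y$, and let $\gamma$ be a standard Gaussian vector. Then $\mathbb E\Phi(X)\le C\,\mathbb E\Phi(\gamma)$ for every seminorm $\Phi$.

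**Gaussian estimates.** For fixed complex matrices $M,Y$ and a GOE matrix $W$,
$$
\mathbb E\|MWY\|\le C\big(\|M\|_F\|Y\|+\|M\|\|Y\|_F\big),\qquad \mathbb E\|MWY\|_F\le C\|M\|_F\|Y\|_F .
$$
The first is Chevet's inequality [19]. To apply it, separate real and imaginary parts and write $W$ as the symmetrization of a matrix with independent Gaussian entries. The second is a variance computation.

**Ostrowski's theorem** [9, Theorem 4.5.9]. Let $M$ be real symmetric and let $F$ be real and invertible. For each $a$, the $a$-th largest eigenvalue of $FMF^\top$ equals that of $M$ multiplied by a number in $[\sigma_{\min}(F)^2,\|F\|^2]$.
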